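\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{{\sc Definition}}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\title{\textbf{A short proof of the convergence and complexity of the sequential regularized piecewise affine algorithm for multicomposite optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the algorithm SRPA of Jin, Wang and Chen for nonconvex nonsmooth multicomposite optimization. We give a short, self-contained proof of their main theorem: SRPA converges globally to second-order d-stationary points and reaches an $\epsilon$-approximate one in $\mathcal{O}(\epsilon^{-2})$ iterations. First, we pass from first-order to second-order d-stationarity by perturbing a single entry of the directional derivative of the layer residuals. Then we deduce both the convergence and the complexity bound from one inequality for the predicted decrease. No hypothesis is added, and the leading constant of the bound is divided by three.
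\end{abstract}

\section{Introduction}
Consider the penalized training problem
\begin{equation}\label{P1}\tag{P1}
\min_{z\in\R^{\bar N}}\ \Theta(z):=F(z)+\sum_{\ell=1}^{L}\beta_\ell\|r_\ell(z)\|_1
\end{equation}
in the variable $z=(\theta,u)$, where $\theta\in\R^n$, $u=(u_1,\dots,u_L)$ with $u_\ell\in\R^{N_\ell}$, and
\[
F(z):=g(u)+\lambda\|\theta\|^2,\qquad r_\ell(z):=u_\ell-\psi_{\ell-1}(\theta,u_1,\dots,u_{\ell-1}).
\]
The weights $\lambda$ and $\beta_\ell$ are positive. The loss $g\ge0$ and the layer maps $\psi_{\ell-1}$ are assumed locally Lipschitz and twice directionally differentiable. Call a function \emph{smooth} if it has a locally Lipschitz derivative. When $g$ is smooth and every component of every layer map is smooth or piecewise affine, as for recurrent neural networks with ReLU activation, \eqref{P1} takes the form
\begin{equation}\label{P1r}\tag{P1$_r$}
\min_{z\in\R^{\bar N}}\ \Theta(z)=F(z)+H(z)+\|c(z)\|_1
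\end{equation}
with $H\ge0$ continuous and piecewise affine and $c:\R^{\bar N}\to\R^J$ smooth.

Jin, Wang and Chen \cite{JWC2026} introduce the algorithm SRPA for \eqref{P1r}. Their main theorem \cite[Corollaries 3.3 and 3.5]{JWC2026} assumes a convex loss, large enough penalty weights and a suitable starting point. It states that the accumulation points of SRPA are second-order d-stationary, and that an $\epsilon$-approximate second-order d-stationary point occurs within an explicit number $\bar k(\epsilon)=\mathcal{O}(\epsilon^{-2})$ of iterations. Our aim is a simpler proof of this theorem, explicit constants included.

The second-order part rests on exact penalization. The principle that a penalty weight need only exceed a Lipschitz constant is classical \cite[Proposition 2.4.3]{Clarke}. Exact penalties for d-stationary points of multicomposite problems are developed by Cui, He and Pang \cite{CHP2020} and in \cite{JWC2025}. The proof in \cite[Section 2]{JWC2026} establishes feasibility by one induction over the layers and tangency of the critical directions by another. It also imports from \cite{JWC2025} the tangent cone of the feasible set and a formula for the second-order directional derivative of $\Theta$. From these two papers we keep the idea of propagating a direction through the layers.

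The first-order part belongs to the theory of model-based methods. SRPA combines piecewise linearization, as in Griewank \cite{Griewank}, with the enlarged active sets of Pang, Razaviyayn and Alvarado \cite{PRA2017}. In \cite{JWC2026}, termination, accumulation points and complexity each have their own argument, and the last two are driven by the step length. We use the predicted decrease instead. The closest earlier work in this respect is that of Drusvyatskiy, Ioffe and Lewis \cite[Section 5]{DIL2021}. For models that are valid and minimized on the whole space, they show by Ekeland's principle \cite{Ekeland} that a small model decrease certifies a nearby point of small slope. Summing model decreases over successful iterations is standard \cite{CGT2011}, and the use of the Moreau envelope in analyzing such methods is familiar from \cite{DD2019,DP2019}.

\subsection{Contribution}
First, we prove feasibility and tangency together, by changing one entry of $r'(z;d)$ (Lemma \ref{lem:exact}). The second-order condition then follows from $\Theta\ge F$ and convexity. The argument covers $\epsilon=0$ and $\epsilon>0$ at once, and it needs neither a tangent cone nor a second-order formula.

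Second, we show that the predicted decrease $p_k$ at the iterate $z^k$ satisfies
\[
\Theta(z^k)\le\Theta(y)+\frac{\gamma}{2}\|y-z^k\|^2+p_k\qquad\text{for all }y\in\R^{\bar N},
\]
where $\gamma$ is the constant of \cite{JWC2026}. Although the subproblems are local, this inequality is global and does not involve the active sets. Since the $p_k$ are summable, convergence follows by taking a limit, and the complexity bound by one minimization over a ball. There is no need to track active sets along subsequences or to compare proximal points with trial steps.

Theorem \ref{thm:global} and Corollary \ref{cor:main} together give the main theorem. The references above are cited for credit only; no result from them is used in the proofs.

\subsection{Organization}
Subsection \ref{sec:notation} fixes the definitions. Section \ref{sec:second} treats second-order d-stationarity for \eqref{P1}. Section \ref{sec:SRPA} recalls SRPA and proves the two estimates from which global convergence (Subsection \ref{sec:global}) and the complexity bounds (Subsection \ref{sec:complexity}) follow.

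\subsection{Notation and preliminaries}\label{sec:notation}
We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, its closed balls are $\B(z;t)$, and $lev_{\le\alpha}\Theta=\{z\mid\Theta(z)\le\alpha\}$. A direction $d$ has blocks $d_\theta,d_{u_1},\dots,d_{u_L}$, and $d_{\mathbf u_\ell}:=(d_{u_1},\dots,d_{u_\ell})$, $d_u:=d_{\mathbf u_L}$. We put $r=(r_1,\dots,r_L)$ and regard each $\psi_{\ell-1}$ as a function of $z$. The directional derivatives of a function $f$ are
\[
f'(z;d)=\lim_{\tau\downarrow0}\frac{f(z+\tau d)-f(z)}{\tau},\qquad
f^{(2)}(z;d)=\lim_{\tau\downarrow0}\frac{f(z+\tau d)-f(z)-\tau f'(z;d)}{\tau^2/2}.
\]
Both exist for $\Theta$, because each entry of $r(z+\tau d)$ is a polynomial in $\tau$ up to $o(\tau^2)$, and a polynomial has constant sign for small $\tau>0$. In particular,
\begin{equation}\label{eq:dd}
\Theta'(z;d)=F'(z;d)+\sum_{\ell=1}^{L}\beta_\ell\sum_{i=1}^{N_\ell}\varphi\bigl(r_{\ell,i}(z),r'_{\ell,i}(z;d)\bigr),
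\qquad
\varphi(a,b):=\begin{cases}\operatorname{sign}(a)\,b,&a\ne0,\\ |b|,&a=0.\end{cases}
\end{equation}
A bound on $\Theta(z)$ bounds $\theta$ and $r(z)$, and hence $u_1,\dots,u_L$ in turn. Thus the level sets of $\Theta$ are compact, and $\Theta^*:=\min\Theta$ exists.

\begin{definition}[d-stationarity, Definitions 1.2--1.4 of \cite{JWC2026}]\label{def:stat}
For $\epsilon\ge0$, let
\begin{align*}
\mathcal D_1^\epsilon&:=\{z\mid\Theta'(z;d)\ge-\epsilon\|d\|\text{ for all }d\},\\
\mathcal{SD}_1^\epsilon&:=\{z\in\mathcal D_1^\epsilon\mid\Theta^{(2)}(z;d)\ge-\epsilon\text{ whenever }\|d\|=1\text{ and }\Theta'(z;d)=-\epsilon\}.
\end{align*}
A point $z$ is $\epsilon$-approximate d-stationary if $\B(z;\epsilon)$ meets $\mathcal D_1^\epsilon$, and $\epsilon$-approximate second-order d-stationary if $\B(z;\epsilon)$ meets $\mathcal{SD}_1^\epsilon$. For $\epsilon=0$ the prefix ``$\epsilon$-approximate'' is dropped.
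\end{definition}

\section{From first-order to second-order d-stationarity}\label{sec:second}
Let $z^0$ be the unique point with $\theta=\mathbf0$ and $r(z^0)=\mathbf0$. As in \cite{JWC2026}, let $K_g,K_1,\dots,K_{L-1}$ be positive constants such that
\begin{equation}\label{eq:Lip}
\begin{aligned}
|g'(u;d_u)-g'(u;\bar d_u)|&\le K_g\|d_u-\bar d_u\|,\\
\|\psi'_{j-1}(z;d)-\psi'_{j-1}(z;\bar d)\|&\le K_{j-1}\|d_{\mathbf u_{j-1}}-\bar d_{\mathbf u_{j-1}}\|,\quad j=2,\dots,L,
\end{aligned}
\end{equation}
whenever $\Theta(z)\le\Theta(z^0)$ and $d_\theta=\bar d_\theta$. They exist by compactness and local Lipschitz continuity. For $\epsilon\ge0$, our condition on the penalty weights is
\begin{equation}\label{eq:beta}
\beta_\ell>(K_g+\epsilon)\,\Pi_\ell\quad\text{for all }\ell\in[L],\qquad\text{where }\Pi_\ell:=\prod_{j=\ell+1}^{L}(1+K_{j-1})
\end{equation}
and $\Pi_L=1$. For $\epsilon=0$ this is condition (2.2) of \cite{JWC2026}. For $\epsilon\in(0,1)$ it is implied by condition (2.7) there, which has $K_g+1$ in place of $K_g+\epsilon$.

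The residual map is triangular, so one entry of $r'(z;d)$ can be moved while all the others stay fixed. This gives the following lemma, in which $d=\mathbf0$ is allowed.

\begin{lemma}\label{lem:exact}
Let $\epsilon\ge0$ satisfy \eqref{eq:beta}, and let $z\in\mathcal D_1^\epsilon\cap lev_{\le\Theta(z^0)}\Theta$. If $\Theta'(z;d)=-\epsilon\|d\|$, then $r(z)=\mathbf0$ and $r'(z;d)=\mathbf0$.
\end{lemma}
\begin{proof}
Suppose that $(a,b):=(r_{\ell,i}(z),r'_{\ell,i}(z;d))\ne(0,0)$ for some $\ell,i$. Take $t:=-a$ if $a\ne0$, and $t:=-b$ otherwise. Then $t\ne0$ and $\varphi(a,b+t)=\varphi(a,b)-|t|$. Let $w$ be the vector $r'(z;d)$ with $t$ added to its entry $(\ell,i)$, and define $\bar d$ by
\[
\bar d_\theta:=d_\theta,\qquad \bar d_{u_j}:=w_j+\psi'_{j-1}(z;\bar d),\quad j=1,\dots,L.
\]
This is a valid recursion, since $\psi'_{j-1}(z;\bar d)$ involves only the earlier blocks of $\bar d$, and it gives $r'(z;\bar d)=w$.

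The numbers $e_j:=\|\bar d_{\mathbf u_j}-d_{\mathbf u_j}\|$ vanish for $j<\ell$, and $e_\ell=|t|$. By \eqref{eq:Lip}, $e_j\le(1+K_{j-1})e_{j-1}$ for $j>\ell$. Hence $\|\bar d-d\|=e_L\le\Pi_\ell|t|$. When $d$ is replaced by $\bar d$ in \eqref{eq:dd}, the term $F'$ grows by at most $K_g\|\bar d-d\|$, and the sum drops by exactly $\beta_\ell|t|$. Therefore
\[
\Theta'(z;\bar d)+\epsilon\|\bar d\|\le\Theta'(z;d)+\epsilon\|d\|+\bigl((K_g+\epsilon)\Pi_\ell-\beta_\ell\bigr)|t|<0,
\]
contrary to $z\in\mathcal D_1^\epsilon$.
\end{proof}

The next theorem contains \cite[Corollary 2.1 and Theorem 2.2]{JWC2026}.

\begin{theorem}\label{thm:second}
Let $g$ be convex, and let $\epsilon\ge0$ satisfy \eqref{eq:beta}. Then $\Theta^{(2)}(z;d)\ge0$ for all $z$ and $d$ as in Lemma \ref{lem:exact}. In particular, $\mathcal D_1^\epsilon\cap lev_{\le\Theta(z^0)}\Theta\subseteq\mathcal{SD}_1^\epsilon$.
\end{theorem}
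\begin{proof}
Lemma \ref{lem:exact} and \eqref{eq:dd} give $\Theta(z)=F(z)$ and $\Theta'(z;d)=F'(z;d)$. As $F$ is convex, for all $\tau>0$,
\[
\Theta(z+\tau d)\ge F(z+\tau d)\ge F(z)+\tau F'(z;d)=\Theta(z)+\tau\Theta'(z;d).\qedhere
\]
\end{proof}

\section{SRPA}\label{sec:SRPA}
From now on $\Theta$ has the form \eqref{P1r}. Fix polyhedra $P_1,\dots,P_I$ that cover $\R^{\bar N}$ and on each of which $H$ is affine. Algorithm \ref{alg} restates \cite[Algorithm 3.1]{JWC2026} in terms of the model
\[
\Phi_k(s):=F(z^k)+\nabla F(z^k)^\top s+H(z^k+s)+\|c(z^k)+\nabla c(z^k)^\top s\|_1+\frac{\rho_k}{2}\|s\|^2 .
\]

\begin{algorithm}[htbp]
\caption{SRPA for \eqref{P1r}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z^1\in\R^{\bar N}$, $\rho_1>0$, $0<\eta_1<1<\eta_2$, $\delta>0$.
\FOR{$k=1,2,\dots$}
\STATE Let $U_k$ be the union of the polyhedra $P_i$ at distance at most $\delta$ from $z^k$.
\STATE Let $s^k$ minimize $\Phi_k(s)$ subject to $z^k+s\in U_k$.
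\STATE Put $p_k:=\Phi_k(\mathbf0)-\Phi_k(s^k)$ and $a_k:=\Theta(z^k)-\Theta(z^k+s^k)$. If $p_k=0$, stop and return $z^k$.
\STATE If $a_k\ge\frac{\eta_1\rho_k}{2}\|s^k\|^2$ (a \emph{success}), set $(z^{k+1},\rho_{k+1}):=(z^k+s^k,\rho_k)$.
\STATE Otherwise (a \emph{failure}), set $(z^{k+1},\rho_{k+1}):=(z^k,\eta_2\rho_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since the polyhedra cover the space, $U_k\supseteq\B(z^k;\delta)$. Together with $\Phi_k(\mathbf0)=\Theta(z^k)$, this gives $p_k\ge0$ and
\begin{equation}\label{eq:min}
\Theta(z^k)-p_k=\Phi_k(s^k)\le\Phi_k(s)\qquad\text{for }\|s\|\le\delta .
\end{equation}
The polyhedra play no further role. The updates ensure that $\rho_k\ge\rho_1$ and $z^k\in\Omega:=lev_{\le\Theta(z^1)}\Theta$.

We use the constants of \cite{JWC2026}. Let $K_F>0$ bound $\|\nabla F\|$ on $\Omega$, and put $R:=2K_F/\rho_1+\sqrt{2\Theta(z^1)/\rho_1}$. Let $\bar K_F,\bar K_c>0$ be Lipschitz constants of $\nabla F,\nabla c$ on the compact set $\Omega+\B(\mathbf0;R)$. With $M:=\bar K_F+\sqrt J\,\bar K_c$ and $\Delta:=\Theta(z^1)-\Theta^*$, set
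\[
\kappa_1:=\Bigl[\Bigl\lceil\log_{\eta_2}\frac{M}{\rho_1(1-\eta_1)}\Bigr\rceil\Bigr]_++1,\qquad
\gamma:=\max\Bigl\{\frac{2\Delta}{R^2},\ \frac{8\Delta}{\delta^2},\ \rho_1\eta_2+2M,\ \Bigl(\frac{\eta_2^2}{1-\eta_1}+2\Bigr)M,\ 1\Bigr\}.
\]
We also write $\gamma_0:=\max\{\rho_1,\eta_2M/(1-\eta_1)\}+M$, so that $\gamma_0\le\gamma$. Since $H$ enters the model exactly, the first-order Taylor estimates for $F$ and $c$ give
\begin{equation}\label{eq:Taylor}
\Bigl|\Phi_k(s)-\frac{\rho_k}{2}\|s\|^2-\Theta(z^k+s)\Bigr|\le\frac M2\|s\|^2\qquad\text{for }\|s\|\le R .
\end{equation}

Part (a) of the next lemma is the usual bookkeeping for adaptive regularization, and follows \cite[Lemmas 3.3 and 3.4]{JWC2026}. Part (b) replaces the summability of $\|s^k\|^2$ used there.

\begin{lemma}\label{lem:count}
(a) There are at most $\kappa_1-1$ failures, and $\rho_k+M\le\gamma_0$ for all $k$.

(b) The sum of $p_k$ over all successes is at most $\gamma_0\Delta/(\eta_1\rho_1)$.
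\end{lemma}
\begin{proof}
As $F,H\ge0$, we have $\Theta(z^1)\ge\Phi_k(s^k)\ge\frac{\rho_1}{2}\|s^k\|\bigl(\|s^k\|-2K_F/\rho_1\bigr)$, which forces $\|s^k\|\le R$. So \eqref{eq:Taylor} applies to $s^k$ and yields
\begin{equation}\label{eq:actual}
a_k\ge p_k+\frac{\rho_k-M}{2}\|s^k\|^2 .
\end{equation}

(a) By \eqref{eq:actual}, a failure requires $\rho_k<M/(1-\eta_1)$. At the $m$th failure $\rho_k=\rho_1\eta_2^{m-1}$, so $m\le\kappa_1-1$. Moreover, $\rho_k$ changes only at a failure, and its new value is below $\eta_2M/(1-\eta_1)$.

(b) At a success, \eqref{eq:actual} gives
\[
p_k\le a_k+\frac M2\|s^k\|^2\le\Bigl(1+\frac{M}{\eta_1\rho_1}\Bigr)a_k\le\frac{\gamma_0}{\eta_1\rho_1}\bigl(\Theta(z^k)-\Theta(z^{k+1})\bigr),
\]
and the differences on the right sum to at most $\Delta$.
\end{proof}

The second lemma says that $p_k$ bounds the gap between $\Theta$ and its Moreau envelope at $z^k$.

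\begin{lemma}\label{lem:key}
At every iteration $k$, including a terminal one,
\begin{equation}\label{eq:key}
\Theta(z^k)\le\Theta(y)+\frac{\gamma}{2}\|y-z^k\|^2+p_k\qquad\text{for all }y\in\R^{\bar N}.
\end{equation}
\end{lemma}
\begin{proof}
Put $s:=y-z^k$. If $\|s\|\le\min\{\delta,R\}$, then \eqref{eq:min}, \eqref{eq:Taylor} and Lemma \ref{lem:count}(a) give
\begin{equation}\label{eq:local}
\Theta(z^k)-p_k\le\Phi_k(s)\le\Theta(y)+\frac{\gamma_0}{2}\|s\|^2 .
\end{equation}
Otherwise the definition of $\gamma$ gives $\frac\gamma2\|s\|^2\ge\Delta\ge\Theta(z^k)-\Theta(y)$.
\end{proof}

\subsection{Global convergence}\label{sec:global}
The following is the convergence half of the main theorem. It contains \cite[Lemma 3.2, Theorem 3.2 and Corollary 3.3]{JWC2026}.

\begin{theorem}\label{thm:global}
Let $\bar z$ be the point returned by Algorithm \ref{alg} or, if the algorithm never stops, any accumulation point of the bounded sequence $\{z^k\}$. Then $\bar z$ is d-stationary. If in addition $g$ is convex, $\Theta(z^1)\le\Theta(z^0)$ and \eqref{eq:beta} holds with $\epsilon=0$, then $\bar z$ is second-order d-stationary.
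\end{theorem}
\begin{proof}
At termination $p_k=0$, and along an infinite run $p_k\to0$ by Lemma \ref{lem:count}. In either case \eqref{eq:key} and continuity give
\[
\Theta(\bar z)\le\Theta(y)+\frac\gamma2\|y-\bar z\|^2\qquad\text{for all }y .
\]
Taking $y=\bar z+\tau d$ with $\tau\downarrow0$ shows that $\Theta'(\bar z;d)\ge0$. Since $\Theta(\bar z)\le\Theta(z^1)$, the last assertion follows from Theorem \ref{thm:second}.
\end{proof}

\subsection{Complexity bounds}\label{sec:complexity}
The iteration bound in \cite[Theorem 3.4 and Corollary 3.5]{JWC2026} is
\[
\bar k(\epsilon):=\Bigl\lceil\kappa_1+\frac{6\gamma^2\Delta}{\eta_1\rho_1\epsilon^2}\Bigr\rceil .
\]
We obtain it with $2$ in place of $6$. The minimization over a ball in the proof is the elementary finite-dimensional form of Ekeland's argument \cite{Ekeland}; compare the decrease principle in \cite[Chapter 3]{CLSW}.

\begin{theorem}\label{thm:complexity}
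For every $\epsilon>0$, Algorithm \ref{alg} reaches an iteration
\begin{equation}\label{eq:bound}
k\le\kappa_1+\frac{2\gamma^2\Delta}{\eta_1\rho_1\epsilon^2}\le\bar k(\epsilon)
\end{equation}
at which $z^k$ is $\epsilon$-approximate d-stationary. More precisely, there are $\sigma\in(0,\epsilon)$ and $y\in\B(z^k;\epsilon)\cap\mathcal D_1^\sigma$ with $\Theta(y)\le\Theta(z^1)$.
\end{theorem}
\begin{proof}
The algorithm does not stop while $p_k\ge\epsilon^2/(2\gamma)$. By Lemma \ref{lem:count}, this inequality holds at no more than $\kappa_1-1$ failures and $2\gamma^2\Delta/(\eta_1\rho_1\epsilon^2)$ successes. Hence $p_k<\epsilon^2/(2\gamma)$ for some $k$ satisfying \eqref{eq:bound}. Choose $\sigma\in(0,\epsilon)$ with $p_k<\sigma^2/(2\gamma)$.

Let $y$ minimize $\Theta(\cdot)+\sigma\|\cdot-z^k\|$ over $\B(z^k;\sigma/\gamma)$. Then $\Theta(y)\le\Theta(z^k)\le\Theta(z^1)$, and $\|y-z^k\|\le\epsilon$ because $\gamma\ge1$. By \eqref{eq:key}, on the boundary of the ball the minimized function is at least
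\[
\Theta(z^k)-p_k-\frac{\sigma^2}{2\gamma}+\frac{\sigma^2}{\gamma}>\Theta(z^k),
\]
whereas it equals $\Theta(z^k)$ at the center. So $y$ is an interior point. The triangle inequality now gives $\Theta(y+\tau d)-\Theta(y)\ge-\sigma\tau\|d\|$ for every $d$ and all small $\tau>0$, and thus $y\in\mathcal D_1^\sigma\subseteq\mathcal D_1^\epsilon$.
\end{proof}

The complexity half of the main theorem follows.

\begin{corollary}\label{cor:main}
Let $g$ be convex, let $\Theta(z^1)\le\Theta(z^0)$, and let $\epsilon>0$ satisfy \eqref{eq:beta}. The last condition holds for all $\epsilon\in(0,1)$ if $\beta_\ell>(K_g+1)\Pi_\ell$ for all $\ell\in[L]$. Then $z^k$ is $\epsilon$-approximate second-order d-stationary for some $k$ satisfying \eqref{eq:bound}.
\end{corollary}
\begin{proof}
The point $y$ of Theorem \ref{thm:complexity} lies in $\mathcal D_1^\epsilon\cap lev_{\le\Theta(z^0)}\Theta$, and so in $\mathcal{SD}_1^\epsilon$ by Theorem \ref{thm:second}.
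\end{proof}

The proof of the main theorem is now complete. We record two by-products.

\begin{remark}
Definition \ref{def:stat} tests curvature only along unit directions with $\Theta'(y;d)=-\epsilon$. As $\sigma<\epsilon$, the point $y$ of Theorem \ref{thm:complexity} has no such direction. The conclusion of Corollary \ref{cor:main} therefore holds for every $\epsilon>0$ even without its three hypotheses. With them, one gets information that the definition does not record. Lemma \ref{lem:exact} with $d=\mathbf0$ shows that $r(y)=\mathbf0$. Moreover, if $d$ minimizes $\Theta'(y;\cdot)$ on the unit sphere and $\Theta'(y;d)\le0$, then $\Theta^{(2)}(y;d)\ge0$, by Theorem \ref{thm:second} applied with $-\Theta'(y;d)$ in place of $\epsilon$.
\end{remark}

\begin{remark}
If $\Delta>0$, then $\bar k(\epsilon)$ is of order $\delta^{-4}\epsilon^{-2}$ for small $\delta$ and $\epsilon$. Using \eqref{eq:local} in place of \eqref{eq:key} improves this. Put $t:=\min\{\delta,R,\epsilon,\epsilon/\gamma_0\}$. By Lemma \ref{lem:count}, $p_k<\epsilon t/2$ for some
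\[
k\le\kappa_1+\frac{2\gamma_0\Delta}{\eta_1\rho_1\epsilon t}=\mathcal O(\epsilon^{-2}+\delta^{-1}\epsilon^{-1}).
\]
Then $\sigma t>p_k+\gamma_0t^2/2$ for some $\sigma\in(0,\epsilon)$. The proof of Theorem \ref{thm:complexity}, run on the ball $\B(z^k;t)$, yields a point $y$ with the same properties for this $k$.
\end{remark}

\section{Conclusion}
The main theorem of \cite{JWC2026} follows from two observations and a standard count of iterations. At an approximate d-stationary point, a nonzero residual, or a nonzero residual derivative along a critical direction, could be reduced at a net gain. For SRPA, the predicted decrease bounds the gap between the objective and its Moreau envelope. The first observation gives second-order d-stationarity, and the second gives global convergence and the $\mathcal O(\epsilon^{-2})$ bound.

\end{document}
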